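# Strategyproof Voting after the Polls

Claude

*Autonomous unpublished manuscript*

## Abstract

Plurality is strategyproof for Bayesian voters who believe that rankings come from a *Mallows*, *Plackett-Luce*, or *Thurstone-Mosteller* model, provided that a voter's own ranking is their only evidence about the ground truth. What if they have also seen a poll? One overheard ranking already makes plurality manipulable. We ask whether any rule stays strategyproof after every poll and still finds the best candidate, and show that the answer separates the three models. Under Plackett-Luce and under Mallows, there are Pareto efficient randomized rules that do both; under Plackett-Luce, an explicit rule attains the optimal $1/\sqrt n$ rate. Under Thurstone-Mosteller, there are none: every unanimous rule that survives polls has exactly the winning probabilities of random dictatorship, however many voters there are. The proof rests on showing that the choice probabilities of this model are algebraically independent.

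## 1 Introduction

The *Gibbard-Satterthwaite Theorem* [5, 16] and its randomized extension [6] leave few strategyproof voting rules. With three or more candidates, the only anonymous and unanimous one is *random dictatorship*, which elects the favorite of a random voter. This rule gains no accuracy from a large electorate.

Halpern, Li, and Procaccia [7] found a way around this. Suppose voters regard rankings as noisy observations of a ground truth, generated by a Mallows, Plackett-Luce, or Thurstone-Mosteller model. Then, for all parameter values, plurality is *ordinally Bayesian incentive compatible (OBIC)*. It also elects the best candidate with probability tending to one.

But their voters know nothing about the ground truth beyond what their own ranking suggests, and real voters read polls. Take three voters and Mallows noise with dispersion $\varphi<1$. A voter with a uniform prior has the ranking $abc$ and overhears an outsider's ranking $bca$. Their posterior gives weight $\varphi^2$ to each of $abc,bac,bca$ and $\varphi^4$ to each other ground truth. Let $t_x$ be the chance that a ballot ranks $x$ first. Voting for $b$ instead of $a$ lowers the probability that $c$ wins by $\frac23\mathbb E[t_c(t_b-t_a)]$, a positive multiple of $(\varphi^2-\varphi^4)\varphi(1-\varphi^2)$. So a poll of size one breaks plurality.

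Could another rule do better? Call a rule *poll-proof* for a model if it is OBIC whatever voters have learned about the model's parameters. Can a poll-proof rule find the best candidate?

**Our contributions.** We first show that it can under Plackett-Luce. We give an explicit anonymous, neutral, Pareto efficient, and poll-proof rule. With $m$ candidates and $n$ voters, the expected weight of its winner is at least $1-O(m^3/\sqrt n)$ times the maximum. The dependence on $n$ is optimal even without incentives. Under Mallows, we construct rules with the same four properties that elect the best candidate with probability tending to one.

Next, we show that under Thurstone-Mosteller, a unanimous poll-proof rule has the winning probabilities of random dictatorship. Without unanimity, we determine the best achievable accuracy: it is that of random dictatorship or of majority voting on a random pair, whichever is larger.

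**Related work.** Majumdar and Sen [11] showed that deterministic OBIC rules are dictatorial under generic independent beliefs. Closest to our negative result, McLennan [12] proved that an anonymous, Pareto efficient rule that is OBIC for *all* i.i.d. beliefs is random dictatorship. Leung, Lui, and Pass [9] weakened efficiency to approximate unanimity. These theorems assume OBIC on a set of beliefs of dimension $m!-1$. Ours assumes it on a family of dimension $m-1$, and our positive result shows that the conclusion fails for another family of that dimension.

On the positive side, Leung, Lui, and Pass [10] construct good rules for i.i.d. beliefs with coarse probabilities. Núñez and Pivato [14] obtain asymptotically truthful approximations of deterministic rules under regularity assumptions on beliefs. Our incentive guarantees are exact, for every utility function and a continuum of beliefs that includes arbitrarily close races. Further afield, Caragiannis, Procaccia, and Shah [2] study recovery of the ground truth from sincere votes, and Xia [18] studies it with strategic voters who have common interests.

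## 2 Model

**Voting rules.** There are $n$ voters and a set $\mathcal A$ of $m\ge3$ candidates. Let $\mathcal L$ be the set of rankings, and let $\mathrm{top}_S(\sigma)$ be the best member of $S$ under $\sigma$. A rule $f$ maps profiles in $\mathcal L^n$ to lotteries over $\mathcal A$, and $e_a$ is the lottery that surely elects $a$. A rule is *unanimous* if it elects $a$ whenever everyone ranks $a$ first. It is *top-supported* if it only elects candidates whom someone ranks first. Top-supported rules are unanimous and ex post Pareto efficient.

**Ranking models.** Let $\Delta$ be the simplex of distributions on $\mathcal L$. For $p\in\Delta$, the *choice probabilities* from $S$ form the vector $t^S(p)=\mathbb E_{\sigma\sim p}[e_{\mathrm{top}_S(\sigma)}]$. We write $t=t^{\mathcal A}$ and $p_{ab}=t_a^{\{a,b\}}$. A *model* is a subset of $\Delta$, and we consider three.

- In the Mallows model, $p_\sigma\propto\varphi^{d(\sigma,\tau)}$, where $\tau\in\mathcal L$, $\varphi\in(0,1]$, and $d$ is the Kendall tau distance.
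- In the Plackett-Luce model, candidates are drawn without replacement in proportion to weights $w_a>0$. In particular, $t_a\propto w_a$ and $p_{ab}=t_a/(t_a+t_b)$.
- In the Thurstone-Mosteller model, candidates are sorted by independent values $X_a\sim\mathcal N(\mu_a,1)$, where $\mu\in\mathbb R^{\mathcal A}$.

The *best candidate* is $\tau(1)$, or the one with the largest weight or mean.

**Beliefs after a poll.** A rule is *OBIC at $p$* if, when the other rankings are i.i.d. from $p$, truthful reporting maximizes each voter's expected utility, for every ranking and every utility function consistent with it. It is *poll-proof* for a model if it is OBIC at every $p$ in the model.

To explain the name, suppose a voter has a prior over the model and sees their own ranking and a poll of further independent draws. Their belief about the other votes is a mixture of i.i.d. beliefs from the model, so a poll-proof rule keeps them truthful. This covers the confident and unconfident beliefs of [7]. Conversely, under a prior with full support, growing polls whose empirical distributions tend to $p$ concentrate the posterior at $p$. Being OBIC after every poll then forces poll-proofness.

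The *winning probabilities* $F(p)=\mathbb E_{\boldsymbol\sigma\sim p^n}[f(\boldsymbol\sigma)]$ are polynomials in $p$. Random dictatorship has $F=t$. Averaging a rule over permutations of the voters preserves $F$ and poll-proofness. Averaging over relabelings of the candidates preserves poll-proofness and the guarantees in Section 3, so we do not discuss neutrality further.

## 3 Poll-Proof Rules Can Learn under Plackett-Luce and Mallows

We start by expressing incentives through the differential $dF$ along $\Delta$. The following is a version of Gibbard's [6] analysis of adjacent swaps. Sums over $S$ range over sets of at least two candidates.

**Lemma 1.** *Let $f$ be anonymous.*

*(a) If $dF=\sum_S c_S\,dt^S$ at $p$ with all $c_S\ge0$, then $f$ is OBIC at $p$.*

*(b) There are polynomials $c_S$ such that, at every $p$ at which $f$ is OBIC,*
$$dF=\sum_S c_S\,dt^S\qquad\text{and}\qquad\sum_{\{a,b\}\subseteq S\subseteq R}c_S\ge0\quad\text{for all }R\subseteq\mathcal A\text{ and distinct }a,b\in R.$$

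The proof is in Appendix A. Note that $dt^{\{a,b\}}=(e_a-e_b)\,dp_{ab}$.

Our Plackett-Luce rule runs a plurality-like race and then adjusts the result using
$$g_{ab}=t_b\,p_{ab}-t_a\,p_{ba}.$$
This polynomial vanishes on the model, but its differential does not. The adjustment can therefore change incentives without changing winning probabilities. The race is a variant of Stern's gamma model [17], and the adjustment is in the spirit of Neyman orthogonalization [3].

Fix an integer $k\ge9m^2$ and set
$$\eta=k^{-1/2},\qquad\varepsilon=m\eta,\qquad M=32mk,\qquad N=2312m^4k+1.$$
Assume $n\ge M+2N$. Choose, uniformly at random, a *panel* of $M$ voters and $N$ disjoint ordered pairs of other voters, the *auditors*.

**The race.** Give each candidate an independent quota $q_a=k+\min(G_a,k)$, where $\Pr[G_a\ge j]=(1-\eta)^j$ for $j=0,1,\dots$. Read the panel's first choices in random order until some candidate $W$ reaches their quota. This takes $T\le2mk$ ballots. Let $E_{ab}$ be the event that $W=a$ and $b$ is then exactly one vote short. Given the panel's plurality scores $y$, define
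$$\nu_a(y)=\Pr[W=a],\qquad\kappa_{ab}(y)=\mathbb E\big[T(\mathbf 1_{E_{ab}}+\mathbf 1_{E_{ba}})\big].$$

**The audit.** For candidates $a\ne b$, each pair of auditors produces a sign. It is $+1$ if the first auditor ranks $b$ first and the second prefers $a$ to $b$. It is $-1$ if the first ranks $a$ first and the second prefers $b$ to $a$. Otherwise it is a fair coin. Let $Z_{ab}=-Z_{ba}\in[-1,1]$ be the majority of the $N$ signs, averaged over the coins.

Under i.i.d. votes each sign has mean $g_{ab}$. Hence $\mathbb E[Z_{ab}]=\psi(g_{ab})$ for an odd polynomial $\psi$ with
$$K:=\psi'(0)=\frac{N}{2^{N-1}}\binom{N-1}{(N-1)/2}\ge\sqrt{N/2}\ge34m^2\sqrt k.$$

The *audited race* elects $a$ with probability
$$\varepsilon\frac{y_a}{M}+(1-\varepsilon)\Big(\nu_a(y)+\frac1K\sum_{b\ne a}\kappa_{ab}(y)Z_{ab}\Big),\tag{1}$$
averaged over the assignment of roles. These numbers sum to one by antisymmetry, and they vanish when $y_a=0$. The next lemma, proved in Appendix B, shows that they are nonnegative.

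**Lemma 2.** *For all $y$ and $a$, $\frac1K\sum_{b\ne a}\kappa_{ab}(y)\le\nu_a(y)+\varepsilon y_a/M$.*

So the audited race is an anonymous, top-supported rule.

**Lemma 3.** *The audited race is poll-proof for the Plackett-Luce model.*

*Proof.* Let $\bar\nu$ and $\bar\kappa_{ab}$ be the expectations of $\nu$ and $\kappa_{ab}$ under i.i.d. votes. They depend only on $t$. The panel and the auditors are independent, so, summing over unordered pairs,
$$F=\varepsilon t+(1-\varepsilon)\Big(\bar\nu+\frac1K\sum_{\{a,b\}}\bar\kappa_{ab}\,\psi(g_{ab})(e_a-e_b)\Big).\tag{2}$$

Let ballots arrive at the times of a unit-rate Poisson process. Votes for different candidates then form independent processes with rates $t_a$. Candidate $a$ reaches their quota at time $\zeta_a=\Gamma_a/t_a$, where $\Gamma_a$ is $\mathrm{Gamma}(q_a,1)$ given $q_a$. The density of $\zeta_a$ is
$$\gamma_a(s)=t_a\Pr[a\text{ is one short at time }s].$$
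Define the symmetric quantities
$$L_{ab}=\int_0^\infty s\,\gamma_a(s)\gamma_b(s)\prod_{c\ne a,b}\Pr[\zeta_c>s]\,ds.$$

We have $\bar\nu_a=\int_0^\infty\gamma_a(s)\prod_{c\ne a}\Pr[\Gamma_c>t_cs]\,ds$. Treating the rates as free variables gives $\partial\bar\nu_a/\partial\log t_b=-L_{ab}$ for $b\neq a$. Scaling all rates leaves $\bar\nu_a$ unchanged, and therefore
$$d\bar\nu=\sum_{\{a,b\}}L_{ab}(e_a-e_b)\,d\log(t_a/t_b).\tag{3}$$

Given the quotas and the sequence of ballots, the expected arrival time of ballot $T$ is $T$. Hence $\mathbb E[T\mathbf 1_{E_{ab}}]=\mathbb E[\zeta_a\mathbf 1_{E_{ab}}]=L_{ab}/t_b$, which gives
$$\bar\kappa_{ab}=L_{ab}\frac{t_a+t_b}{t_at_b}.\tag{4}$$

At a Plackett-Luce distribution, $g_{ab}=0$ and
$$dg_{ab}=(t_a+t_b)\,dp_{ab}-\frac{t_at_b}{t_a+t_b}\,d\log(t_a/t_b).$$
Differentiate (2) and substitute (3) and (4). The logarithmic terms cancel, leaving
$$dF=\varepsilon\,dt+(1-\varepsilon)\sum_{\{a,b\}}\bar\kappa_{ab}(t_a+t_b)\,dt^{\{a,b\}}.$$
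Lemma 1(a) applies. $\square$

We can now derive our main positive result.

**Theorem 1.** *For all $m$ and $n$, there is an anonymous, neutral, top-supported rule that is poll-proof for the Plackett-Luce model and satisfies, for all weights $w$,*
$$\mathbb E[w_{\mathrm{winner}}]\ge\Big(1-\frac{400m^3}{\sqrt n}\Big)\max_aw_a.$$

*Proof.* Let $k=\lfloor n/(5000m^4)\rfloor$. If $k<9m^2$, the bound is vacuous and random dictatorship suffices. Otherwise $n\ge M+2N$, and we use the audited race. On the model, (2) reads $F=\varepsilon t+(1-\varepsilon)\bar\nu$.

Let $D=\max_a|\Gamma_a-k|$. Since
$$\mathbb E(\Gamma_a-k)^2=\mathbb Eq_a+\mathbb E(q_a-k)^2\le2k+2/\eta^2=4k,$$
we have $\mathbb ED\le2\sqrt{mk}$. If $a$ has maximum weight, then $\zeta_W\le\zeta_a$ gives $w_W/w_a\ge\Gamma_W/\Gamma_a\ge1-2D/k$. The relative loss is thus at most $\varepsilon+4\sqrt{m/k}\le4m/\sqrt k$. Finally, $k\ge n/(10^4m^4)$. $\square$

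In particular, a unique best candidate wins with probability tending to one. For fixed $m$, no rule has a better rate. For small $c>0$, the profile distributions under weights $(1+c/\sqrt n,1,\dots,1)$ and $(1,1+c/\sqrt n,1,\dots,1)$ are within total variation distance $1/2$. Under one of them, the best candidate loses with probability at least $1/4$.

The Mallows model also satisfies polynomial identities, and they can be used in the same way.

**Theorem 2.** *For every $m$, every $\varepsilon\in(0,1)$, and all sufficiently large $n$, there is an anonymous, neutral, top-supported rule that is poll-proof for the entire Mallows model and elects $\tau(1)$ with probability at least $1-\varepsilon$ whenever $\varphi\le1-\varepsilon$.*

The rule imitates random dictatorship in an electorate with less noise. The new difficulty is that the model consists of $m!/2$ curves that all cross at the uniform distribution. The proof is in Appendix C.

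## 4 Poll-Proof Rules Cannot Learn under Thurstone-Mosteller

Thurstone-Mosteller differs from Plackett-Luce only in using Gaussian instead of Gumbel noise, so one might expect a similar construction. None exists.

**Theorem 3.** *Let $f$ be poll-proof for the Thurstone-Mosteller model, with $m\geq3$ and any number of voters.*

*(i) If $f$ is unanimous, then $F(p)=t(p)$ for every $p$ in the model.*

*(ii) Let $p$ have means $\mu$ and best candidate $a$. If these means are assigned to the candidates uniformly at random, then $f$ elects the best candidate with probability at most $\max\{t_a(p),2/m\}$.*

The bound in (ii) is tight. Random dictatorship attains $t_a(p)$, and majority voting on a random pair approaches $2/m$ as $n$ grows. The same constant bounds the probability that a strategyproof rule can guarantee to a Condorcet winner [1].

For each set $S$, fix a member $s_S$. The key lemma, proved in Appendix D, says that summing to one is the only polynomial relation among the choice probabilities.

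**Lemma 4.** *In the Thurstone-Mosteller model, the functions $\mu\mapsto t_a^S$, for $|S|\ge2$ and $a\in S\setminus\{s_S\}$, are algebraically independent over $\mathbb R$.*

*Proof of Theorem 3.* We may assume that $f$ is anonymous. Take the polynomials $c_S$ from Lemma 1(b). We first determine how they vary on the model.

The analytic functions $\mu\mapsto p_\sigma$ generate a field $\mathbb K$ over $\mathbb R$. Extend the functions in Lemma 4 to a transcendence basis of $\mathbb K$. The partial derivatives with respect to this basis extend to commuting derivations of $\mathbb K$. An element killed by some of these derivations is algebraic over the field generated by the remaining basis elements, as one sees by differentiating its monic minimal polynomial.

Any such derivation $\delta$ satisfies $\sum_\sigma\delta p_\sigma=0$. So Lemma 1(b) and the chain rule give
$$\delta F=\sum_Sc_S\,\delta t^S.$$
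For distinct $a,b\in S$, let $\partial^S_{ab}=\partial/\partial t_a^S-\partial/\partial t_b^S$, where a term indexed by $s_S$ is zero. Then $\partial^S_{ab}F=c_S(e_a-e_b)$. Each basis derivation $\delta$ either kills $F$ or equals some $\partial^{S'}_{a'b'}$. Commuting it with $\partial^S_{ab}$ gives, respectively,
$$\delta c_S=0\qquad\text{or}\qquad(\delta c_S)(e_a-e_b)=(\partial^S_{ab}c_{S'})(e_{a'}-e_{b'}).\tag{5}$$

If $|S|\ge3$, we can choose $\{a,b\}\ne\{a',b'\}$, which makes the two vectors in (5) linearly independent. So every basis derivation kills $c_S$. It is therefore algebraic over $\mathbb R$, and hence a constant $\alpha_S$.

If $S=\{a,b\}$, then (5) now shows that $c_S$ is killed by every basis derivation except possibly the one belonging to $S$. So $c_S$ is algebraic over $\mathbb R(p_{ab})$. The level sets of $p_{ab}$ are the hyperplanes on which $\mu_a-\mu_b$ is constant. On all but finitely many of them, $c_S$ takes finitely many values. By continuity, it is constant on each of them. Thus $c_S=\chi_{ab}(p_{ab})$ for a continuous function $\chi_{ab}$ on $(0,1)$, which is bounded because $c_S$ is a polynomial on $\Delta$.

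Put $\alpha_{\{a,b\}}=\inf\chi_{ab}$ and
$$h_{ab}(x)=\int_0^x\big(\chi_{ab}(z)-\alpha_{\{a,b\}}\big)\,dz\ge0.$$
Since $\chi_{ba}(z)=\chi_{ab}(1-z)$, the sum $h_{ab}(x)+h_{ba}(1-x)$ is a constant $\lambda_{ab}$. Integrating $dF=\sum_Sc_S\,dt^S$ with respect to $\mu$ shows that, on the model,
$$F_a(p)=\mathbb E_{\sigma\sim p}[v_a(\sigma)]+\sum_{b\ne a}h_{ab}(p_{ab}),\qquad v_a(\sigma)=\beta_a+\sum_{S:\,\mathrm{top}_S(\sigma)=a}\alpha_S,\tag{6}$$
for constants $\beta_a$.

Letting $\mu_a\to-\infty$ shows that $\beta_a\ge0$. Each inequality in Lemma 1(b) has at most one nonconstant term, so it also holds with the $\alpha_S$ in place of the $c_S$. This says that moving $a$ up one place never lowers $v_a$. As $v_a=\beta_a$ when $a$ is last, we get $v_a\ge0$. Moreover, $\sum_av_a(\sigma)$ is a constant $\lambda_0$, and $\lambda_0+\sum_{\{a,b\}}\lambda_{ab}=1$.

For (i), spread the means apart so that $p$ tends to the point mass on a ranking $\sigma$. By unanimity, $F(p)\to e_{\sigma(1)}$. Since $F_a+F_b\ge\lambda_{ab}$, choosing $\sigma(1)\notin\{a,b\}$ gives $\lambda_{ab}=0$. So every $h_{ab}$ vanishes. The same limit now gives $v(\sigma)=e_{\sigma(1)}$ for every $\sigma$, and thus $F=t$.

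For (ii), average (6) over relabelings. The pairwise terms contribute at most $\frac2m(1-\lambda_0)$. The first term contributes $\sum_j\bar v_j\Pr_{\sigma\sim p}[\sigma(j)=a]$, where $\bar v_j\ge0$ is the uniform average of $v_{\sigma(j)}(\sigma)$ and $\sum_j\bar v_j=\lambda_0$.

Suppose $a$ is in position $j>1$ and $b$ is first. Exchanging $X_a$ and $X_b$ multiplies the Gaussian density by $e^{(X_b-X_a)(\mu_a-\mu_b)}\ge1$. Summing over rankings gives $\Pr[\sigma(j)=a]\le t_a(p)$. The total is therefore at most $\lambda_0t_a(p)+(1-\lambda_0)\frac2m$, as needed. $\square$

With three candidates, the five functions in Lemma 4 are affine coordinates on $\Delta$. In that case (i) extends to all of $\Delta$, so an anonymous, unanimous, poll-proof rule equals random dictatorship on every profile.

## 5 Discussion

The three models behave alike for voters who know only their own ranking, but they come apart once voters see polls. Polynomial identities in a model let a rule repair its incentives without changing its winning probabilities. The Thurstone-Mosteller choice probabilities satisfy no such identities beyond summing to one.

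Several questions remain. Theorem 2 gives no rate, and we do not know whether one accurate rule can be poll-proof for Mallows and Plackett-Luce at once. Our rules are also randomized, and their exact incentives depend on voters trusting the model. Some dependence of this kind is unavoidable by McLennan's theorem [12]. It would be useful to know how quickly the gain from manipulation must grow as beliefs leave the model.

## References

[1] F. Brandt, P. Lederer, and R. Romen. Relaxed notions of Condorcet-consistency and efficiency for strategyproof social decision schemes. arXiv:2201.10418, 2022.

[2] I. Caragiannis, A. D. Procaccia, and N. Shah. When do noisy votes reveal the truth? *ACM Transactions on Economics and Computation*, 2016.

[3] V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 2018.

[4] M. Deneufchâtel, G. H. E. Duchamp, Hoang Ngoc Minh, and A. I. Solomon. Independence of hyperlogarithms over function fields via algebraic combinatorics. arXiv:1101.4497, 2011.

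[5] A. Gibbard. Manipulation of voting schemes: A general result. *Econometrica*, 1973.

[6] A. Gibbard. Manipulation of schemes that mix voting with chance. *Econometrica*, 1977.

[7] D. Halpern, R. Li, and A. D. Procaccia. Strategyproof voting under correlated beliefs. *NeurIPS*, 2023.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[9] S. Leung, E. Lui, and R. Pass. Stronger impossibility results for strategy-proof voting with i.i.d. beliefs. arXiv:1504.02514, 2015.

[10] S. Leung, E. Lui, and R. Pass. Voting with coarse beliefs. arXiv:1405.5827, 2014.

[11] D. Majumdar and A. Sen. Ordinally Bayesian incentive compatible voting rules. *Econometrica*, 2004.

[12] A. McLennan. Manipulation in elections with uncertain preferences. *Journal of Mathematical Economics*, 2011.

[13] E. Mossel and Y. Peres. New coins from old: Computing with unknown bias. *Combinatorica*, 2005.

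[14] M. Núñez and M. Pivato. Truth-revealing voting rules for large populations. *Games and Economic Behavior*, 2019.

[15] G. Pólya. Über positive Darstellung von Polynomen. *Vierteljahrsschrift der Naturforschenden Gesellschaft in Zürich*, 1928.

[16] M. A. Satterthwaite. Strategy-proofness and Arrow's conditions. *Journal of Economic Theory*, 1975.

[17] H. Stern. Models for distributions on permutations. *JASA*, 1990.

[18] L. Xia. Quantitative extensions of the Condorcet Jury Theorem with strategic agents. *AAAI*, 2016.

# Appendix

## A Proof of Lemma 1

Let $G(\sigma)$ be $n$ times the expected lottery when one voter reports $\sigma$ and the others are i.i.d. from $p$. By anonymity, the derivative of $F$ in the direction that moves mass from $\sigma'$ to $\sigma$ is $G(\sigma)-G(\sigma')$.

In (a), this difference equals $\sum_Sc_S(e_{\mathrm{top}_S(\sigma)}-e_{\mathrm{top}_S(\sigma')})$. Each term has nonnegative value under any utility function consistent with $\sigma$.

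For (b), let $a$ be directly above $b$ in $\sigma$, and let $\sigma'$ exchange them. The two rankings share all their initial segments but one. Applying OBIC in both directions shows that $G(\sigma)-G(\sigma')$ is a nonnegative multiple of $e_a-e_b$.

Hence $G_a(\sigma)$ is unchanged by adjacent exchanges not involving $a$, and so depends only on the set of candidates below $a$. Möbius inversion gives
$$G_a(\sigma)=c_{a,\{a\}}+\sum_{S:\,\mathrm{top}_S(\sigma)=a}c_{a,S}.$$
Each $c_{a,S}$ is a fixed linear combination of values of $G_a$, so it is a polynomial in $p$.

In the exchange above, let $R$ consist of $a$, $b$, and the candidates below them. Then
$$\sum_{\{a,b\}\subseteq S\subseteq R}c_{a,S}=\sum_{\{a,b\}\subseteq S\subseteq R}c_{b,S}\ge0.$$
Induction on $|R|$ gives $c_{a,R}=c_{b,R}$, and we call this common value $c_R$. $\square$

## B Proof of Lemma 2

If $y_a<k-1$, then $a$ can neither win nor be one short, and the left-hand side is zero. Assume $y_a\ge k-1$. The quotas satisfy
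$$\Pr[q_b=j+1]\le\eta\Pr[q_b>j]\quad\text{for }j+1<2k,\qquad\Pr[q_b=2k]\le e^{-\sqrt k}.\tag{7}$$

First, condition on the ballot order and on all quotas except $q_b$. Either $a$ cannot win, or there is a $j$ such that $\{W=a\}=\{q_b>j\}$ and $E_{ab}=\{q_b=j+1\}$. Therefore
$$\Pr[E_{ab}]\le\eta\nu_a+e^{-\sqrt k}.$$
We bound the disjoint events $E_{ba}$ in two cases.

**Case 1: $y_a\ge4k$.** Let $R_s$ be the event that, after $s$ ballots, the race is undecided and $a$ is one short. The event $E_{ba}$ requires that some $R_s$ holds and ballot $s+1$ completes $b$'s quota. Given the order, $R_s$ is a product event in the quotas, so (7) yields
$$\sum_b\Pr[E_{ba}]\le\eta\sum_s\Pr[R_s]+me^{-\sqrt k}.$$
Given $R_s$, the next ballot elects $a$ with probability at least $(y_a-2k)/M\ge1/(16m)$. Hence $\sum_s\Pr[R_s]\le16m\nu_a$.

**Case 2: $y_a<4k$.** Some candidate $c$ has $y_c\ge32k$. On $E_{ba}$, candidate $a$ receives $k-1$ votes before $c$ exceeds $2k$. So at least $k-1$ of the first $3k$ ballots naming $a$ or $c$ must name $a$. This count is hypergeometric with mean at most $k/3$. Hoeffding's inequality for sampling without replacement [8] gives
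$$\sum_b\Pr[E_{ba}]\le e^{-2(k/2)^2/(3k)}=e^{-k/6}\le e^{-\sqrt k}.$$

In both cases, using $T\le2mk$ and $K\ge34m^2\sqrt k$,
$$\frac1K\sum_b\kappa_{ab}\le\frac{2mk}{K}\big(17m\eta\nu_a+2me^{-\sqrt k}\big)\le\nu_a+\tfrac2{17}\sqrt k\,e^{-\sqrt k}.$$
As $k\ge81$, the last term is at most $1/(64\sqrt k)\le\varepsilon y_a/M$. $\square$

## C Proof of Theorem 2

We construct suitable polynomials and then realize them as the winning probabilities of a rule.

**The curves.** For $\tau\in\mathcal L$ and $x\in[-1,1]$, let
$$p_\sigma(x)=\frac{N_\sigma(x)}{Z(x)},\qquad N_\sigma(x)=(1-x)^{d(\sigma,\tau)}(1+x)^{\binom m2-d(\sigma,\tau)},\qquad Z=\sum_\sigma N_\sigma>0.$$
For $x\ge0$, this is the Mallows distribution with $\varphi=(1-x)/(1+x)$. Negative $x$ corresponds to the reverse of $\tau$. The closure $V$ of the model is a union of $m!/2$ such curves. Any two meet only at the uniform distribution, since every other point has a unique mode.

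Fix a curve $C$ and name the candidates $1,\dots,m$ in the order $\tau$. For $j<m$, put $x_j=2p_{j,j+1}-1$ and $T_j=t_1+\dots+t_j$. Exchanging $j$ and $j+1$ in a ranking that has $j$ above $j+1$ adds exactly one inversion. Hence $x_j=x$ on $C$. It follows that $C$ is the zero set in $\Delta$ of
$$Q_C=\sum_\sigma\big(Z(x_1)p_\sigma-N_\sigma(x_1)\big)^2.$$
Since $t_j\propto\varphi^{j-1}$ on $C$, the rational function $U_j(x)=T_j(p(x))$ has $U_j'>0$ on $(-1,1)$.

Let $s=\prod_at_a\prod_{C'\ne C}Q_{C'}$ and $\bar s(x)=s(p(x))$. Write $\bar s$ and the $U_j$ in lowest terms. Let $D(x)$ be the product of the cubed numerator of $\bar s$, the denominators of the $U_j$, and a power of $1-x^2$. Choose the power so that each $D/U_j'$ extends continuously to $[-1,1]$, and scale $D$ so that $|D|\le1$ there. The zeros of both $\bar s$ and $D$ in $[-1,1]$ are exactly $-1,0,1$. Each $D/t_a(p(x))$ also extends continuously.

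**The target on one curve.** Choose a smooth odd bijection $\rho$ of $[-1,1]$ that has $\rho'>0$, equals the identity near $-1,0,1$, and satisfies $\rho(\varepsilon/2)\ge1-\varepsilon/2$. Dispersion at most $1-\varepsilon$ implies $|x|\ge\varepsilon/2$. For such $x$, the best candidate is ranked first under $p(\rho(x))$ with probability at least $1-\varepsilon/2$.

Let $\theta=1-(1-D^2)^r$. Choose $r$ so large that $(U_j\circ\rho)'>(1-\theta)U_j'$ for all $j$ on the closure of $\{x:\rho(x)\ne x\}$. This is possible because that compact set avoids the zeros of $D$.

We claim that there are polynomials $y_1,\dots,y_{m-1}$ such that, with $y_0=y_m=0$, the following hold on $[-1,1]$ for all $j<m$ and $a\le m$:
$$\frac{\theta}{D^2}+\frac{D}{U_j'}\big(4D'y_j+Dy_j'\big)>0,\tag{8}$$
$$1+\frac{D^4(y_a-y_{a-1})}{t_a(p(x))}>0,\tag{9}$$
$$\big|U_j+D^4y_j-U_j\circ\rho\big|<\varepsilon/2.\tag{10}$$

Consider first the smooth functions $y_j=(U_j\circ\rho-U_j)/D^4$. Where $\rho$ is locally the identity, the left-hand sides of (8) and (9) are $\theta/D^2\ge1$ and $1$. Elsewhere they equal
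$$\frac{(U_j\circ\rho)'-(1-\theta)U_j'}{D^2U_j'}\qquad\text{and}\qquad\frac{t_a(p(\rho(x)))}{t_a(p(x))},$$
which are positive. Condition (10) is immediate. All three conditions are open in the $C^1$ norm, so polynomial approximation proves the claim.

Set $Y_j=D^4y_j$. By (8), $Y_j'+\theta U_j'\ge0$.

**Joining the curves.** With $u_j=s(p)/\bar s(x_j)$, define
$$B_C(p)=\sum_{j<m}\Big[Y_j(x_j)-\theta(x_j)\big(T_j(p)-U_j(x_j)\big)\Big](3u_j^2-2u_j^3)(e_j-e_{j+1}).$$
Since $D$ divides $Y_j$ and $\theta$, all denominators cancel, and $B_C$ is a polynomial divisible by $s^2$. So $B_C$ and $dB_C$ vanish on every other curve, and in particular at the uniform distribution.

Let $H=t+\sum_CB_C$. At a point of $C$ with $x\notin\{-1,0,1\}$, the factor $3u_j^2-2u_j^3$ has value one and differential zero. Using $\sum_j(e_j-e_{j+1})\,dT_j=dt$, we obtain
$$H=t+\sum_jY_j(e_j-e_{j+1}),\qquad dH=(1-\theta)\,dt+2\sum_j(Y_j'+\theta U_j')\,dt^{\{j,j+1\}}.$$
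At the uniform distribution, $dH=dt$. Thus $dH$ has the form in Lemma 1(a) throughout the model, and $H$ has the required accuracy by (10).

The coordinates of $H$ sum to one on $\Delta$. Also, $H_a=t_aR_a$ for a polynomial $R_a$, which is positive on $V$ by (9) and continuity.

**From polynomials to a rule.** Let $Q$ be $\prod_CQ_C$, scaled to take values in $[0,1]$ on $\Delta$, and set
$$F_a=t_a\big(1+(1-Q)^\ell(R_a-1)\big).$$
Both $Q$ and $dQ$ vanish on $V$, so $F=H$ and $dF=dH$ there. The second factor is positive wherever $R_a>0$. The remaining part of $\Delta$ is compact and disjoint from $V$, so the factor is positive there too when $\ell$ is large.

Pólya's theorem [15] states that a homogeneous polynomial that is positive on $\Delta$ has positive coefficients after multiplication by any sufficiently high power of $\sum_\sigma p_\sigma$. We use it as in the simulation of coins [13]. For all large $n$, it lets us write each $F_a$ on $\Delta$ as $t_a$ times a form of degree $n-1$ with positive coefficients. The resulting forms sum to $(\sum_\sigma p_\sigma)^n$.

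On a profile with $h_\sigma$ copies of each ranking $\sigma$, elect $a$ with probability equal to the coefficient of $\prod_\sigma p_\sigma^{h_\sigma}$ in $F_a$, divided by $n!/\prod_\sigma h_\sigma!$. This is an anonymous rule with winning probabilities $F$. It is top-supported because $t_a$ divides $F_a$, and poll-proof by Lemma 1(a). $\square$

## D Proof of Lemma 4

We express the choice probabilities as iterated integrals and then construct derivations that distinguish them.

**A recursion.** For a nonempty set $B$, let $X_B$ and $\mu_B$ be the averages of $X_b$ and $\mu_b$ over $b\in B$. For $B\subseteq S$ and $c\notin B$, put
$$P_{B,S}=\Pr[X_B>X_{c'}\text{ for all }c'\in S\setminus B],\qquad\ell_{B,c}(\mu)=\frac{\mu_B-\mu_c}{\sqrt{1+1/|B|}}.$$
Thus $P_{\{a\},S}=t_a^S$ and $P_{S,S}=1$. With $\Phi$ the standard normal distribution function, we claim that
$$dP_{B,S}=\sum_{c\in S\setminus B}P_{B\cup\{c\},S}\;d\Phi(\ell_{B,c}).\tag{11}$$

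The derivative with respect to the mean of $X_B-X_c$ is the density of that variable at zero, times the probability of the other inequalities given $X_B=X_c$. Under this conditioning, $X_B=X_{B\cup\{c\}}$. The Gaussian $X_B-X_c$ is uncorrelated with $X_{B\cup\{c\}}$ and with the values outside $B\cup\{c\}$, and so is independent of them. The conditional probability is therefore $P_{B\cup\{c\},S}$, proving (11).

**Iterated integrals.** The forms $\ell_{B,c}$ are distinct up to sign, except that $\ell_{\{a\},b}=-\ell_{\{b\},a}$. Take the pairs $(B,c)$ as letters of an alphabet, keeping only one of each two opposite pairs. Choose $\mu^0$ so that the numbers $\lambda_x=\ell_x(\mu^0)^2/2$ are positive and distinct across letters $x$. It suffices to prove algebraic independence on the line $\mu=z\mu^0$.

Let $\omega_x(z)=\frac{d}{dz}\Phi(z\ell_x(\mu^0))$, a nonzero multiple of $e^{-\lambda_xz^2}$. Let $J_xg=\int_0^z\omega_xg$. For words $w$, define $I_\emptyset=1$ and $I_{xw}=J_xI_w$.

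We use the following case of a theorem of Deneufchâtel, Duchamp, Hoang Ngoc Minh, and Solomon [4, Theorem 1].

*Let $\mathcal C$ be a field of real meromorphic functions that is closed under differentiation and contains the constants and the $\omega_x$. If no nontrivial real linear combination of the $\omega_x$ has an antiderivative in $\mathcal C$, then the $I_w$ are linearly independent over $\mathcal C$.*

Take $\mathcal C$ to be generated over $\mathbb R$ by $z$ and all $e^{\lambda z^2}$ with $\lambda\in\mathbb R$. As $z\to\infty$, every nonzero member has the form $r(z)e^{\kappa z^2}(1+O(e^{-\gamma z^2}))$, with $r$ rational and $\gamma>0$.

Suppose a nontrivial combination has an antiderivative in $\mathcal C$. Then so does its integral from $z$ to $\infty$ lie in $\mathcal C$. Let $\lambda$ be the least $\lambda_x$ that occurs in the combination. It follows that $e^{\lambda z^2}\int_z^\infty e^{-\lambda s^2}ds$ equals a rational function up to an exponentially small error. But its asymptotic series,
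$$\sum_{j\ge0}\frac{(-1)^j(2j-1)!!}{(2\lambda)^{j+1}z^{2j+1}},$$
diverges, whereas the expansion of a rational function converges near infinity. This contradiction shows that the $I_w$ are linearly independent.

**Derivations.** Let $\mathcal I$ be the real span of the $I_w$. By linear independence, there are linear maps $\partial_x$ on $\mathcal I$ that kill constants and satisfy $\partial_xJ_x=\mathrm{id}$ and $\partial_xJ_y=0$ for $y\ne x$. The usual product formula
$$(J_xg)(J_yh)=J_x(g\,J_yh)+J_y(h\,J_xg)$$
shows by induction that $\mathcal I$ is a ring and that each $\partial_x$ is a derivation. For a discarded pair, define $J$ and $\partial$ as the negatives of those of the opposite pair.

By (11),
$$P_{B,S}=P_{B,S}(0)+\sum_{c\in S\setminus B}J_{(B,c)}P_{B\cup\{c\},S}.\tag{12}$$
So every $P_{B,S}$ lies in $\mathcal I$, by downward induction on $|B|$.

Fix $S$ and $a\in S\setminus\{s_S\}$. List $S$ as $a_1=a$, $a_2=s_S$, $a_3,\dots,a_r$. Put $\delta_j=\partial_{(\{a_1,\dots,a_j\},a_{j+1})}$ and
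$$\mathcal D_{a,S}=[\delta_{r-1},[\dots,[\delta_2,\delta_1]\dots]],$$
which is just $\delta_1$ when $r=2$. Commutators of derivations are derivations, so $\mathcal D_{a,S}$ is one.

By (12), $\delta_j$ kills $P_{B,S'}$ unless $|B|=j$. When $|B|=j$, it gives zero or $\pm P_{B',S'}$ with $|B'|=j+1$. Therefore, when we expand $\mathcal D_{a,S}$ and apply it to $t_b^{S'}=P_{\{b\},S'}$, only the product $\delta_{r-1}\cdots\delta_1$ can contribute. Applying its factors in turn gives
$$\mathcal D_{a,S}\,t_b^{S'}=\begin{cases}P_{S,S'}&\text{if }S\subseteq S'\text{ and }b=a,\\-P_{S,S'}&\text{if }S\subseteq S'\text{ and }b=s_S,\\0&\text{otherwise.}\end{cases}$$

Index rows and columns by the functions in the lemma, ordered by the size of their sets. The matrix $(\mathcal D_{a,S}\,t_b^{S'})$ is then triangular with ones on the diagonal, and so is invertible over $\mathcal I$.

Finally, suppose these functions satisfy a nonzero polynomial relation, and take one of least degree. Applying every $\mathcal D_{a,S}$ and inverting the matrix shows that all its partial derivatives are relations too. By minimality they are all zero, so the polynomial is a nonzero constant. This is a contradiction. $\square$
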